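# Nearly Efficient Aggregations of Abductive Explanations: Errors Can Grow by $(1-o(1))2^k$ for Explanations of Size $k$, and Monotonicity Delays the Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

Biradar et al. characterize the Holler-Packel and Deegan-Packel aggregators of abductive explanations by Minimal Monotonicity, Symmetry, Null Feature, and an axiom that fixes the sum of the scores. We ask what survives when the sum is only correct up to a factor $1\pm\varepsilon$. For explanations of size at most $k$, every score has relative error at most $(2^k-1)\varepsilon$, and we show that this factor cannot be lowered below $2^k-O(k^3)$.

The original uniqueness proofs use only one consequence of Minimal Monotonicity: a feature's score depends only on the explanations containing it. Under this weaker property, with $\varepsilon=(1+o(1))2^{-k}$ and sufficiently many features, a nonnegative aggregator can give score zero to a feature that lies in every explanation. The full axiom delays such a collapse. For even $k\ge4$, the scores are guaranteed to stay within a factor independent of the number of features if and only if $\varepsilon<1/(2^{k/2}-1)$. If explanation sizes and the number of features are unrestricted, every $\varepsilon>0$ allows rankings to be reversed by arbitrarily large factors.

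## 1 Introduction

An abductive explanation is a minimal set of features whose values force a model's prediction. One prediction can have many such explanations, and Biradar et al. [2024] propose to summarize them by feature importance scores. Their case for the Holler-Packel and Deegan-Packel indices is axiomatic: each is the only aggregator with four stated properties.

Three of these properties are qualitative. The fourth, efficiency, prescribes the sum of the scores exactly; for the Deegan-Packel index, the sum is the number of explanations. A user may accept that the total should track this number and still be indifferent to an error of one percent. The characterization speaks to this user only if a small error in the total implies a small error in each score. However, errors in different totals can reinforce each other.

**Example 1.1.** A lender approves a loan if identity and income are verified and at least one of $d$ guarantors is solvent. For an applicant who meets every condition, there are $d$ explanations, of the form (Identity, Income, Guarantor $j$). The Holler-Packel index gives $d$ to Identity, $d$ to Income and $1$ to each guarantor.

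Suppose that a symmetric aggregator has total $3(1+\varepsilon)$ when there is a single explanation of size three, and total $3d(1-\varepsilon)$ for our applicant. Each guarantor is in a single explanation, so Minimal Monotonicity forces its score to be $1+\varepsilon$. This leaves $(1-2\varepsilon)d$ for Identity. The error has doubled.

We study how far this amplification can go.

### 1.1 Our Contributions

Let $k$ bound the size of the explanations, and let $n$ be the number of features.

**Amplification:** The worst-case amplification factor lies between $2^k-O(k^3)$ and $2^k-1$ (Theorems 3.1 and 3.2). The upper bound contains both characterizations of Biradar et al. as the case $\varepsilon=0$. The lower bound is our main construction. It uses a random hypergraph that can be recognized locally, but whose local structure cannot be repeated around all the members of a typical explanation.

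**Collapse:** Suppose only the part of Minimal Monotonicity used in the uniqueness proofs is imposed. Then, for large $n$, the scores can collapse at $\varepsilon=(1+o(1))2^{-k}$. With the full axiom, collapse occurs at a sharp threshold of order $2^{-k/2}$, which we compute exactly for even $k$ (Theorem 3.4). Above that threshold, the distortion grows at least polynomially in $n$.

**Comparison:** With no bound on $k$ and $n$, no positive tolerance protects the Holler-Packel or Deegan-Packel ranking (Corollary 3.5). In contrast, the characterization of the Responsibility index does not amplify errors in its contraction equality (Proposition 3.6).

### 1.2 Related Work

Abductive explanations are due to Shih et al. [2018] and Ignatiev et al. [2019]. The two indices come from voting theory [Deegan and Packel, 1978; Holler and Packel, 1983]. Yu et al. [2023] introduced them independently as feature attributions, and Létoffé et al. [2024] compare them with other indices.

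The closest results are Theorems 3.1 and 3.2 of Biradar et al. [2024] and their game-theoretic predecessors [Lorenzo-Freire et al., 2007; Alonso-Meijide et al., 2008], which adapt the monotonicity argument of Young [1985]. All assume exact efficiency. We know of no published bounds for these characterizations under approximate efficiency. The question is in the spirit of quantitative versions of Arrow's theorem [Kalai, 2002; Mossel, 2012].

Our proofs borrow three standard ideas: the asymmetry of random graphs [Erdős and Rényi, 1963], additive secret sharing, and the number-on-the-forehead viewpoint, in which each participant sees every label except its own [Chandra et al., 1983]. Lemma 3.3 bounds a symmetric kernel in terms of its U-statistic. Janson [2018] studies related extremal problems for signed representations of exchangeable laws.

## 2 Preliminaries

The features are $N=[n]$. For a model $f$ and a point $\vec x$, an *abductive explanation* is a minimal $S\subseteq N$ such that $\vec y_S=\vec x_S$ implies $f(\vec y)=f(\vec x)$.

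For nonconstant $f$, the explanations form an antichain $\mathcal M$ of nonempty sets, which we call a *family*. Every nonempty family occurs: take $f=\bigvee_{S\in\mathcal M}\bigwedge_{i\in S}x_i$ at the all-ones point. Our results therefore also apply to the minimal winning coalitions of simple games.

We write $\mathcal M_A=\{S\in\mathcal M:A\subseteq S\}$ and $\mathcal M_i=\mathcal M_{\{i\}}$. The members of $\mathcal M$ of size $s$ form $\mathcal M^{(s)}$. We abbreviate $A\cup\{u\}$ and $A\setminus\{u\}$ to $A+u$ and $A-u$.

An *aggregator* $\beta$ maps families to vectors in $\mathbb R^n$. The empty family receives the zero vector. We treat both indices together by setting

$$\psi_i(\mathcal M)=\sum_{S\in\mathcal M_i}a(|S|),\qquad C(\mathcal M)=\sum_{i\in N}\psi_i(\mathcal M)=\sum_{S\in\mathcal M}|S|\,a(|S|).$$

The choice $a(s)=1$ gives the Holler-Packel index, and $a(s)=1/s$ gives the Deegan-Packel index. All results hold for either choice.

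## 3 A Framework for Approximate Efficiency

We keep three axioms of Biradar et al. and relax the fourth.

**Minimal Monotonicity:** If $\mathcal M_i\subseteq\mathcal M'_i$, then $\beta_i(\mathcal M)\le\beta_i(\mathcal M')$.

**Symmetry:** $\beta_{\pi(i)}(\pi\mathcal M)=\beta_i(\mathcal M)$ for every permutation $\pi$ of $N$.

**Null Feature:** If $\mathcal M_i=\emptyset$, then $\beta_i(\mathcal M)=0$.

**$\varepsilon$-Efficiency:** $\left|\sum_i\beta_i(\mathcal M)-C(\mathcal M)\right|\le\varepsilon\,C(\mathcal M)$ for every $\mathcal M$.

An aggregator with these four properties is *$\varepsilon$-admissible*. Its scores are nonnegative, and it has the following property.

**Locality:** $\beta_i(\mathcal M)=\beta_i(\mathcal M_i)$.

An aggregator is *weakly $\varepsilon$-admissible* if it satisfies Locality, Symmetry, Null Feature and $\varepsilon$-Efficiency. Table 1 summarizes the results. The proofs are in Appendix A.

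| Aggregators | Tolerance | Worst case |
|---|---|---|
| weakly admissible | any $\varepsilon$ | relative error at most $(2^k-1)\varepsilon$ |
| weakly admissible, nonnegative | $\varepsilon>1/B_k$ | a feature in every explanation gets $0$, for large $n$ |
| admissible | $\varepsilon<1/\Lambda_k$ | distortion bounded independently of $n$ |
| admissible | $\varepsilon=1/\Lambda_k$ | distortion $\Omega(\log n)$ |
| admissible | $\varepsilon>1/\Lambda_k$ | distortion $\Omega(n^{1/(k-2)})$ |

*Table 1: Results for explanations of size at most a fixed $k\ge6$. Here $B_k=2^k-O(k^3)$ and $\Lambda_k=\Theta(2^{k/2})$.*

### 3.1 The Amplification Factor

**Theorem 3.1.** *Let $\beta$ be weakly $\varepsilon$-admissible. If all explanations in $\mathcal M_i$ have size at most $k$, then*
$$|\beta_i(\mathcal M)-\psi_i(\mathcal M)|\le(2^k-1)\,\varepsilon\,\psi_i(\mathcal M).$$

The proof is by inclusion-exclusion, and one might expect its exponential loss to be wasteful. Almost all of it is necessary. Let
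$$B_k=\sum_{t=1}^{k-4}\binom kt=2^k-O(k^3).$$

**Theorem 3.2.** *Let $k\ge6$ and $0<B<B_k$. For all sufficiently large $n$, there is a family $\mathcal M^*$ of explanations of size $k$, all containing feature $n$, with the following property. For every $0<\varepsilon\le1/B$, some nonnegative, weakly $\varepsilon$-admissible aggregator satisfies*
$$\beta_n(\mathcal M^*)=(1-B\varepsilon)\,\psi_n(\mathcal M^*),\qquad \beta_v(\mathcal M^*)\ge\psi_v(\mathcal M^*)>0\quad(v\ne n).$$
*If $\varepsilon$ is small enough in terms of $n$ and $k$, this aggregator is $\varepsilon$-admissible.*

At $\varepsilon=1/B$, a feature that belongs to every explanation receives score zero and is ranked strictly last.

### 3.2 The Collapse Threshold

Minimal Monotonicity hardly changes the amplification of very small errors, but it delays the collapse. The reason is that a feature's score is at least its score on any subfamily, and every family has a substantial subfamily with a product structure. Product structures are governed by the following constant.

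Let $k\ge2$ and $m=k-1$. A *kernel* is a function $w:[m]^m\to\mathbb R$ that is invariant under reordering its arguments. For a word $c\in[m]^k$, let $c_{-t}$ be $c$ with position $t$ deleted. Define
$$\bar w(c)=\frac1k\sum_{t=1}^k w(c_{-t}),\qquad \Lambda_k=\sup\Big\{|w(1,2,\dots,m)|:\ \max_c|\bar w(c)|\le1\Big\}.$$

**Lemma 3.3.** *For even $k$, $\Lambda_k=2^{k/2}-1$. For odd $k\ge3$,*
$$2^{k/2}-1\le\Lambda_k\le3\cdot2^{(k-3)/2}-1.$$

These bounds imply that $\Lambda_k$ is nondecreasing in $k$.

Define the *distortion* $D(n,k,\varepsilon)$ as the supremum of $\psi_i(\mathcal M)/\beta_i(\mathcal M)$. The supremum is over $\varepsilon$-admissible aggregators on $n$ features, families with explanations of size at most $k$, and features with $\mathcal M_i\ne\emptyset$. A zero denominator counts as $\infty$. The opposite ratio is always bounded, since
$$\beta_i(\mathcal M)=\beta_i(\mathcal M_i)\le(1+\varepsilon)C(\mathcal M_i)\le(1+\varepsilon)k\,\psi_i(\mathcal M).$$

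**Theorem 3.4.** *Fix $k\ge3$ and $\varepsilon\ge0$.*

*(a) If $\varepsilon<1/\Lambda_k$, then $D(n,k,\varepsilon)\le(2e)^k/(1-\varepsilon\Lambda_k)$ for all $n$.*

*(b) If $\varepsilon=1/\Lambda_k$, then $D(n,k,\varepsilon)=\Omega_k(\log n)$.*

*(c) If $\varepsilon>1/\Lambda_k$, then $D(n,k,\varepsilon)=\Omega_{k,\varepsilon}(n^{1/(k-2)})$.*

For example, with explanations of size at most $20$, the distortion is bounded in $n$ exactly when $\varepsilon<1/1023$.

### 3.3 Rankings and the Responsibility Index

**Corollary 3.5.** *For every $0<\varepsilon<1$ and $K>1$, there are a number $n$, an $\varepsilon$-admissible aggregator on $n$ features, a family $\mathcal M$ and features $i,j$ such that*
$$\psi_i(\mathcal M)\ge K\psi_j(\mathcal M),\qquad\beta_j(\mathcal M)\ge K\beta_i(\mathcal M)>0.$$
*The explanations in $\mathcal M$ have size at most $2\log_2(1/\varepsilon)+4$.*

The third aggregator of Biradar et al. is the Responsibility index $\rho_i=\max_{S\in\mathcal M_i}1/|S|$, with $\rho_i=0$ for null features. Besides Symmetry and Null Feature, its characterization uses three axioms.

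- *Minimum Size Monotonicity:* the score of $i$ is a nonincreasing function of the size of the smallest explanation containing $i$.
- *Unit Efficiency:* a feature that is an explanation by itself has score $1$.
- *Contraction:* we need only its equality case. If $T$ is a smallest explanation for each of its members, then merging $T$ into one feature $[T]$ gives $\beta_{[T]}=\sum_{i\in T}\beta_i$.

**Proposition 3.6.** *Suppose that $\beta$ satisfies these axioms, with the last equality weakened to $\left|\sum_{i\in T}\beta_i-\beta_{[T]}\right|\le\varepsilon\beta_{[T]}$. Then $|\beta_i-\rho_i|\le\varepsilon\rho_i$ for every feature and every family.*

## 4 Conclusion and Future Work

Exact efficiency in the Holler-Packel and Deegan-Packel characterizations can be relaxed, but only by an amount exponentially small in the size of the explanations. The inequality in Minimal Monotonicity plays no part in the exact uniqueness proofs. Under approximate efficiency, it moves the point of collapse from about $2^{-k}$ to about $2^{-k/2}$.

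Two questions remain open. First, we do not determine the distortion of admissible aggregators between these two tolerances, where Theorem 3.4 bounds it by a constant that is exponential in $k$. Second, our examples of collapse need a number of features that is very large compared with $k$. We do not know whether collapse at exponentially small $\varepsilon$ is possible with polynomially many features.

## A Proofs from Section 3

### A.1 Proof of Theorem 3.1

Let $\gamma=\beta-\psi$ and $E(\mathcal M)=\sum_j\gamma_j(\mathcal M)$, so that $|E|\le\varepsilon C$. Fix $\mathcal M$. For nonempty $A\subseteq N$, Symmetry gives all members of $A$ the same value $h(A)$ of $\gamma$ on $\mathcal M_A$. For $j\notin A$, Locality gives $\gamma_j(\mathcal M_A)=h(A+j)$. Hence
$$E(\mathcal M_A)=|A|\,h(A)+\sum_{j\notin A}h(A+j).$$

Multiply by $(-1)^{|A|-1}/|A|$ and sum over all $A\ni i$. If $|A|\ge2$, then $h(A)$ has coefficient $(-1)^{|A|-1}$ from its own equation. It has total coefficient $(-1)^{|A|-2}$ from the equations of the $|A|-1$ sets $A-j$ with $j\ne i$. These cancel, leaving
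$$\gamma_i(\mathcal M)=h(\{i\})=\sum_{A\ni i}\frac{(-1)^{|A|-1}}{|A|}E(\mathcal M_A).$$
Therefore
$$|\gamma_i(\mathcal M)|\le\varepsilon\sum_{S\in\mathcal M_i}a(|S|)\sum_{i\in A\subseteq S}\frac{|S|}{|A|}=\varepsilon\sum_{S\in\mathcal M_i}a(|S|)\,(2^{|S|}-1).\qquad\square$$

### A.2 Proof of Theorem 3.2

Throughout, $k$ is fixed, $n$ is large, and implicit constants depend only on $k$. Let $V=[n-1]$ and $r=k-4$. For a set system $L$, write $L/\tau=\{E\setminus\tau:\tau\subseteq E\in L\}$.

**Lemma A.1.** *There is a system $L$ of $(k-1)$-subsets of $V$ such that, for all $\tau,\tau'\subseteq V$ with $|\tau|=|\tau'|\le k-3$:*

*(i) $L/\tau$ contains at least a third of the $(k-1-|\tau|)$-subsets of $V\setminus\tau$;*

*(ii) if a bijection $g:V\setminus\tau\to V\setminus\tau'$ carries $L/\tau$ onto $L/\tau'$, then $\tau=\tau'$ and $g$ is the identity.*

*Proof.* Include each $(k-1)$-set independently with probability $1/2$. Chernoff's inequality and a union bound give (i) with probability $1-o(1)$.

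A triple $(\tau,\tau',g)$ violating (ii) has $g$ moving some number $p\ge1$ of points. There are at most $n^{2k+2p}$ candidate triples for each $p$. Fix one, and let $\ell=k-1-|\tau|\ge2$. For $\ell$-sets $Y\subseteq V\setminus\tau$, put $\Phi(\tau\cup Y)=\tau'\cup g(Y)$. The injection $\Phi$ moves $\Omega(pn)$ sets:

- If $\tau\ne\tau'$, choose $z\in\tau'\setminus\tau$. Each of the $\Omega(n^2)$ sets $Y$ avoiding $z$ gives a moved set.
- If $\tau=\tau'$, every $Y$ containing a moved point $y$ but not $g(y)$ gives a moved set. There are at least $\frac p\ell\binom{n-3-|\tau|}{\ell-1}$ such $Y$.

Each pair $(E,\Phi(E))$ shares a member with at most two other such pairs. We can thus select $\Omega(pn)$ disjoint pairs with $E\ne\Phi(E)$. In each of them, both sets or neither must belong to $L$, and these events are independent with probability $1/2$. So (ii) fails with probability at most $\sum_{p\ge1}n^{2k+2p}2^{-\Omega(pn)}=o(1)$. $\square$

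Fix this $L$, and let $\mathcal M$ be any family. Call an $r$-set $T\subseteq N$ *marked* if there are an $(r-1)$-set $\sigma_T\subseteq V$ and a bijection
$$g_T:N\setminus T\to V\setminus\sigma_T$$
carrying $\mathcal M^{(k)}/T$ onto $L/\sigma_T$. Whether $T$ is marked depends only on $\mathcal M_T$. Fix $g_T$ for each marked $T$. These maps are consistent:

$$\text{if }T,T'\text{ are marked and }|T\cup T'|\le r+2,\text{ then }g_T=g_{T'}\text{ outside }T\cup T'.\tag{1}$$

Indeed, put $U=T\cup T'$. The map $g_T$ carries $\mathcal M^{(k)}/U$ onto $L/\tau$, where $\tau=\sigma_T\cup g_T(U\setminus T)$ has size $|U|-1\le k-3$. The same holds for $g_{T'}$ and some $\tau'$ of the same size. Now apply Lemma A.1(ii) to $g_{T'}\circ g_T^{-1}$.

For $S\in\mathcal M^{(k)}$, let $\mathcal T(S)$ be the collection of marked subsets of $S$. Call $S$ *bad* if $\mathcal T(S)$ is nonempty and its members have no common element. The next lemma is the key step.

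**Lemma A.2.** *In every family $\mathcal M$, at most $O(n^{-1/2})\,|\mathcal M^{(k)}|$ explanations are bad.*

*Proof.* Let $\nu$ be the number of marked sets. By Lemma A.1(i), each lies in $\Omega(n^4)$ members of $\mathcal M^{(k)}$. Each such member contains at most $2^k$ marked sets, so $|\mathcal M^{(k)}|=\Omega(\nu n^4)$. It suffices to show that $O(\nu n^{7/2})$ explanations are bad.

Call an element $y$ of a marked set $T$ *movable* if at least $\sqrt n$ marked sets contain $T-y$. We may assume $\sqrt n\ge3$. Call $T$ *free* if all its elements are movable. A *$y$-neighbor* of $T$ is a marked set $T-y+u$ with $u\notin T$.

*Few marked sets are free.* Let $T$ be free. Each $y\in T$ has at least two $y$-neighbors. By (1), their maps all send $y$ to the same element, which we denote by $\operatorname{role}(y)$.

The map of $T-y+u$ is injective and agrees with $g_T$ outside $T+u$. Hence $\operatorname{role}(y)\notin g_T(N\setminus(T+u))$. Using two different values of $u$ gives $\operatorname{role}(y)\notin g_T(N\setminus T)$, that is, $\operatorname{role}(y)\in\sigma_T$. Since $|\sigma_T|<|T|$, there are distinct $y,z\in T$ with $\operatorname{role}(y)=\operatorname{role}(z)$.

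We claim that, for this $y$, no $y$-neighbor $T'=T-y+u$ is free. Otherwise at least three marked sets contain $T'-z$, and one of them, $T''$, contains neither $y$ nor $z$. Applying (1) to $T''$ and $T'$ gives $g_{T''}(y)=\operatorname{role}(y)$. The union of $T''$ with a $z$-neighbor of $T$ omits $z$ and has size at most $r+2$. So (1) also gives $g_{T''}(z)=\operatorname{role}(z)$. This contradicts the injectivity of $g_{T''}$.

By the claim, the assignment $T\mapsto T-y$ is injective on free sets. Each image lies in at least $\sqrt n$ marked sets, and each marked set has $r$ subsets of size $r-1$. There are therefore at most $r\nu/\sqrt n$ free sets. They lie in at most $r\nu n^{7/2}$ members of $\mathcal M^{(k)}$.

*Few other explanations are bad.* Suppose that $S$ is bad and contains no free set. Choose $T\in\mathcal T(S)$, an element $y\in T$ that is not movable, and $T'\in\mathcal T(S)$ with $y\notin T'$. We count the possibilities:

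- at most $\nu$ for $T'$;
- at most $n^3$ for $S-y$, which consists of $T'$ and three more features;
- at most $2^k$ for the subset $T-y$ of $S-y$;
- fewer than $\sqrt n$ for $y$, because it is not movable.

This gives at most $2^k\nu n^{7/2}$ explanations. $\square$

*The aggregator.* For a nonempty collection $\mathcal T$ of sets, let $\chi(\mathcal T)=(-1)^{|\bigcap\mathcal T|-1}$, and let $\chi(\emptyset)=0$. For $v\in S\in\mathcal M^{(k)}$, define
$$\delta(S,v)=\sum_{v\in A\subseteq S}\frac{(-1)^{|A|-1}}{|A|}\,\chi\big(\mathcal T(S)_A\big),\qquad \Delta_v(\mathcal M)=\frac{k\,a(k)}{B_k}\sum_{S\in\mathcal M_v^{(k)}}\delta(S,v).$$
Here $\mathcal T(S)_A$ consists of the members of $\mathcal T(S)$ that contain $A$.

Only marked sets containing $v$ enter $\Delta_v$, so $\Delta$ satisfies Locality. Symmetry and Null Feature are immediate. Terms with $|A|>r$ vanish, so
$$|\delta(S,v)|\le\sum_{t=1}^r\frac1t\binom{k-1}{t-1}=\frac{B_k}k,\qquad\text{and hence}\qquad|\Delta_v|\le\psi_v.$$

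Next, consider the total on one explanation:
$$\sum_{v\in S}\delta(S,v)=\sum_{\emptyset\ne A\subseteq S}(-1)^{|A|-1}\chi\big(\mathcal T(S)_A\big).\tag{2}$$
This is $0$ if $\mathcal T(S)$ is empty, and it is always at most $B_k$ in absolute value. If some $z$ lies in every member of a nonempty $\mathcal T(S)$, then the terms $A$ and $A+z$ cancel for each nonempty $A\not\ni z$. Only $A=\{z\}$ remains, so (2) equals $\chi(\mathcal T(S))=\pm1$. Lemma A.2 now gives, uniformly in $\mathcal M$,
$$\Big|\sum_v\Delta_v(\mathcal M)\Big|\le\Big(\frac1{B_k}+O(n^{-1/2})\Big)C(\mathcal M)\le\frac{C(\mathcal M)}B.$$
Thus $\beta=\psi-B\varepsilon\Delta$ is nonnegative and weakly $\varepsilon$-admissible whenever $\varepsilon\le1/B$.

For fixed $n$ there are finitely many families, and $\psi_v$ increases strictly when $\mathcal M_v$ grows. So $\beta$ satisfies Minimal Monotonicity for all sufficiently small $\varepsilon$.

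*The family.* Let $\mathcal M^*=\{E+n:E\in L\}$. Every $r$-set $T\ni n$ is marked, with $\sigma_T=T-n$ and $g_T$ the identity. An $r$-set omitting $n$ lies in only $O(n^3)$ explanations, so it is not marked.

Consequently, if $n\in A\subseteq S\in\mathcal M^*$ and $|A|\le r$, then $\bigcap\mathcal T(S)_A=A$. This gives $\delta(S,n)=B_k/k$, and so $\Delta_n(\mathcal M^*)=\psi_n(\mathcal M^*)$.

The other $k-1$ values $\delta(S,v)$ are equal to each other, and by (2) they sum to $1-B_k/k\le0$. Hence $\Delta_v(\mathcal M^*)\le0$ for $v\ne n$. Finally, $\psi_v(\mathcal M^*)>0$ by Lemma A.1(i). $\square$

### A.3 Proof of Lemma 3.3

The *pattern* of a word is the partition formed by the multiplicities of its letters.

*Upper bound.* Suppose $|\bar w|\le1$. Averaging over permutations of the alphabet preserves this bound and the value $w(1,\dots,m)$. We may therefore assume that $w$ depends only on the pattern, and extend it to words over $[k]$. Then $|\bar w(c)|\le1$ if $c$ repeats a letter, while $\bar w(1,\dots,k)=w(1,\dots,m)$.

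Identify words with monomials in $X_1,\dots,X_k$, and extend $w$ and $\bar w$ linearly. With $\partial=\sum_j\partial/\partial X_j$, we have $k\,\bar w(P)=w(\partial P)$. Consider
$$-\tfrac12(X-Y)^2\qquad\text{and}\qquad\tfrac1{12}(2X-Y-Z)(2Y-X-Z)(2Z-X-Y).$$
Both are annihilated by $\partial$. Their only squarefree monomials are $XY$ and $XYZ$, each with coefficient $1$. The absolute values of their coefficients sum to $2$ and $3$, respectively.

Split the $k$ variables into pairs, with one triple if $k$ is odd, and let $P$ be the product of the corresponding polynomials. Then $\partial P=0$, so $\bar w(P)=0$. Isolating the monomial $X_1\cdots X_k$ bounds $|w(1,\dots,m)|$ by $2^{k/2}-1$ for even $k$, and by $3\cdot2^{(k-3)/2}-1$ for odd $k$.

*Lower bound.* Put $h=k/2$, and for $d\ge0$ define
$$I(d)=h\int_0^1(1-t)^{d/2}(1+t)^{h-1-d/2}\,dt.$$
This function is positive and decreasing, with $I(0)=2^h-1$ and $I(k-2)=1$. Integrating the derivative of $(1-t)^{d/2}(1+t)^{h-d/2}$ gives
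$$d\,I(d-2)-k=(k-d)\,I(d)\qquad(d\ge2).\tag{3}$$

For a partition $\lambda$, let $d(\lambda)$ be the sum of its parts of size at least $2$. Let $\lambda-\mathbf e_j$ be $\lambda$ with part $j$ decreased by one. We define $\omega(\mu)\ge0$ for partitions $\mu$ of $m$, in decreasing order of the number of parts.

Set $\omega(1^m)=I(0)$. For any other $\mu$, let $\lambda$ be $\mu$ with an additional part $1$, and put
$$Z(\lambda)=\sum_{j:\lambda_j\ge2}\lambda_j\,\omega(\lambda-\mathbf e_j),\qquad\omega(\mu)=\frac{\max\{0,\,Z(\lambda)-k\}}{k-d(\lambda)}.$$
The recursion is well founded, because each $\lambda-\mathbf e_j$ in the sum has more parts than $\mu$.

We have $\omega(\mu)\le I(d(\mu))$ by induction. Indeed, let $d=d(\lambda)=d(\mu)$. Since $d(\lambda-\mathbf e_j)\ge d-2$, we get $Z(\lambda)\le d\,I(d-2)$, and (3) completes the step.

Let $w$ take the value $(-1)^{m-\ell}\omega(\mu)$ on words whose pattern $\mu$ has $\ell$ parts. A word $c\in[m]^k$ must repeat a letter. Let $\lambda$ be its pattern, and define $Z(\lambda)$ by the formula above. There are two cases.

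- If $d(\lambda)<k$, then $c$ has $k-d(\lambda)$ unrepeated letters. Deleting any of them gives the same pattern $\mu$, whose sign is opposite to that obtained by deleting a repeated letter. So $k|\bar w(c)|=Z(\lambda)-(k-d(\lambda))\,\omega(\mu)=\min\{Z(\lambda),k\}$.
- If $d(\lambda)=k$, then $k|\bar w(c)|=Z(\lambda)\le k\,I(k-2)=k$.

Thus $|\bar w|\le1$ and $w(1,\dots,m)=2^{k/2}-1$. $\square$

We record one consequence. Substituting arbitrary letters for $1,\dots,m$ and rescaling shows that every kernel satisfies
$$\max|w|\le\Lambda_k\max|\bar w|.\tag{4}$$
In particular, the supremum defining $\Lambda_k$ is attained.

### A.4 Proof of Theorem 3.4

**Part (a).** Let $2\le s\le\min\{k,n\}$, $m=s-1$ and $q=\lfloor n/s\rfloor$. A set $H\subseteq\mathbb Z_q^m$ describes a family as follows. Take a feature $v$ and $m$ disjoint blocks of other features, each identified with $\mathbb Z_q$. For each $z\in H$, form the explanation consisting of $v$ and element $z_t$ of block $t$, for all $t$.

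Let $F(H)$ be the score of $v$ in this family. By Symmetry, $F$ is well defined and is invariant under translations and permutations of coordinates. We first prove
$$F(H)\ge(1-\varepsilon\Lambda_s)\,a(s)\,|H|.\tag{5}$$

Assume $H\ne\emptyset$. The idea is to split each coordinate into additive shares. For a word $c\in[m]^p$ and $y\in\mathbb Z_q^m$, let
$$H(c,y)=\Big\{z\in\mathbb Z_q^p:\ y+\sum_{t=1}^pz_t\mathbf e_{c_t}\in H\Big\},$$
where $\mathbf e_1,\dots,\mathbf e_m$ are the unit vectors. For uniformly random $y$, we have $\mathbb E|H(c,y)|=q^{p-m}|H|$. Define a kernel on $[m]^m$ by
$$W(c)=\frac{\mathbb E\,F(H(c,y))}{a(s)\,|H|}.$$

For $c\in[m]^s$, regard $H(c,y)$ as a family on $s$ blocks of $q$ features; this is possible because $sq\le n$. By Locality, element $z$ of block $t$ has score $F(H(c_{-t},y+z\mathbf e_{c_t}))$. The expected total score is therefore $q\,a(s)|H|\sum_tW(c_{-t})$. The expected value of $C$ is $s\,q\,a(s)|H|$.

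Averaging $\varepsilon$-Efficiency over $y$ gives $|\bar W(c)-1|\le\varepsilon$ for all $c$. Now (4), applied to $W-1$, gives $W(1,\dots,m)\ge1-\varepsilon\Lambda_s$. This is (5), since $H((1,\dots,m),y)$ is a translate of $H$.

Next, fix $\mathcal M$ and $i$. Choose $m$ disjoint blocks of size $q$ in $N-i$ uniformly at random. A given $m$-subset of $N-i$ has one element in each block with probability
$$\frac{q^m}{\binom{n-1}m}\ge\frac{m!}{(2s)^m}\ge2(2e)^{-s},$$
where we used $q\ge n/(2s)$ and $s!\ge(s/e)^s$. So, for some choice of blocks, at least this fraction of $\mathcal M_i^{(s)}$ forms a subfamily described by a set $H$. Minimal Monotonicity, (5) and $\Lambda_s\le\Lambda_k$ give
$$(1-\varepsilon\Lambda_k)\,a(s)\,|\mathcal M_i^{(s)}|\le\tfrac12(2e)^s\,\beta_i(\mathcal M).$$

This also holds for $s=1$, by Locality, Null Feature and $\varepsilon$-Efficiency on $\{\{i\}\}$. Summing over $s\le k$ proves (a), because $\frac12\sum_{s=1}^k(2e)^s\le(2e)^k$.

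**A construction for (b) and (c).** Let $m=k-1$. Choose a kernel $w$ with $|\bar w|\le1$ and $w(1,\dots,m)=\Lambda_k$. By (4), $|w|\le\Lambda_k$. Take integers $b\ge2$ and $R\ge1$, and put
$$n_j=(bR)^{j-1}\quad(j\in[m]),\qquad\kappa=\frac{2k}{\ln b}.$$

Define a continuous nondecreasing function $\theta:[1,\infty)\to[1,m]$ by three rules:

- $\theta(d)=j$ for $n_j/R\le d\le n_j$;
- $\theta(d)=j+\log_b(d/n_j)$ for $n_j\le d\le bn_j$ and $j<m$;
- $\theta(d)=m$ for $d\ge n_m$.

Then $\theta(d+1)-\theta(d)\le1/(d\ln b)$.

For $u\in S\in\mathcal M^{(k)}$, let $d(S,u)$ be the number of members of $\mathcal M^{(k)}$ containing $S-u$. Give $u$ the random label $c_u=\lfloor\theta(d(S,u))+\xi_u\rfloor\in[m]$, where the $\xi_u$ are independent and uniform on $[0,1)$. Define
$$\delta(S,v)=\frac{\mathbb E\,w\big((c_u)_{u\in S-v}\big)}{\Lambda_k},\qquad\Delta_v(\mathcal M)=a(k)\sum_{S\in\mathcal M_v^{(k)}}\delta(S,v).$$

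For $u\ne v$, the number $d(S,u)$ is determined by $\mathcal M_v$. Hence $\Delta$ satisfies Locality, as well as Symmetry and Null Feature. From $|w|\le\Lambda_k$ and $|\bar w|\le1$, we get
$$|\delta(S,v)|\le1,\qquad\Big|\sum_v\Delta_v(\mathcal M)\Big|\le\frac{C(\mathcal M)}{\Lambda_k}.\tag{6}$$

We claim that
$$(1+\kappa)\psi-\Delta\ \text{ satisfies Minimal Monotonicity.}\tag{7}$$
It suffices to add one explanation $S_0\ni v$ to $\mathcal M_v$. If $|S_0|\ne k$, then $\Delta_v$ is unchanged. Otherwise, the new term of $\Delta_v$ is at most $a(k)$. An old term changes only if its explanation contains one of the $k-1$ sets $S_0-u$ with $u\ne v$, and it can contain at most one of them.

Suppose that $d\ge1$ old explanations of size $k$ contain $S_0-u$. Keep the variables $\xi$ fixed. In each of these explanations, only one label can change, and it changes with probability at most $1/(d\ln b)$. Together, these $d$ terms change by at most $2a(k)/\ln b$. So $\Delta_v$ increases by at most $(1+\kappa)a(k)$, which proves (7).

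Finally, suppose $n\ge2(bR)^{k-2}$. Then we can choose a feature $i$ and disjoint blocks $V_1,\dots,V_m\subseteq N-i$ with $|V_j|=n_j$. Let $\mathcal M^\circ$ consist of all sets formed by $i$ and one feature from each block. It is the family of explanations of the model
$$x_i\wedge\bigwedge_{j=1}^m\bigvee_{u\in V_j}x_u$$
at the all-ones point. In each of these explanations, the member of $V_j$ has label $j$. Hence $\Delta_i(\mathcal M^\circ)=\psi_i(\mathcal M^\circ)$.

**Part (b).** Take $R=1$ and $\beta=\psi-\Delta/(1+\kappa)$. By (6) and (7), $\beta$ is $(1/\Lambda_k)$-admissible. Moreover,
$$\beta_i(\mathcal M^\circ)=\frac\kappa{1+\kappa}\,\psi_i(\mathcal M^\circ).\tag{8}$$
With $b=\lfloor(n/2)^{1/(k-2)}\rfloor$, the distortion is at least $(\ln b)/(2k)=\Omega_k(\log n)$.

**Part (c).** Fix $b$ so large that $\kappa\le\varepsilon-1/\Lambda_k$. Put $\gamma=\psi-\Delta$, and define
$$\beta_v(\mathcal M)=\max_{\mathcal M'\subseteq\mathcal M_v}\gamma_v(\mathcal M').$$
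This aggregator satisfies Minimal Monotonicity, Symmetry and Null Feature. By (7), $\gamma_v\le\beta_v\le\gamma_v+\kappa\psi_v$. Together with (6), this gives $\varepsilon$-Efficiency.

Consider any $\mathcal M'\subseteq\mathcal M^\circ$, and compute $d$ and $\delta$ in $\mathcal M'$. An explanation $S\in\mathcal M'$ has $\delta(S,i)=1$ unless $d(S,u)<n_j/R$ for some $j$ and the member $u$ of $S\cap V_j$. For each $j$, there are at most $|\mathcal M^\circ|/n_j$ possible sets $S-u$. So at most $m|\mathcal M^\circ|/R$ explanations are exceptional.

Each exceptional explanation contributes at most $2a(k)$ to $\gamma_i(\mathcal M')$, and the others contribute $0$. Therefore
$$\beta_i(\mathcal M^\circ)\le\frac{2m}R\,\psi_i(\mathcal M^\circ).$$
Taking $R=\lfloor(n/2)^{1/(k-2)}/b\rfloor$ completes the proof. $\square$

### A.5 Proof of Corollary 3.5

Let $k$ be the least even integer with $2^{k/2}-1\ge1/\varepsilon$. Then $4\le k\le2\log_2(1/\varepsilon)+4$. Use the aggregator from Theorem 3.4(b), with $b$ large and $n\ge4b^{k-2}$.

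Outside the features used by $\mathcal M^\circ$, choose a feature $j$ and copies of $V_2,\dots,V_{k-1}$. Since $n_1=1$, there are $|\mathcal M^\circ|$ sets formed by $j$ and one feature from each copy, and they have size $k-1$. Add $\lfloor\psi_i(\mathcal M^\circ)/(K\,a(k-1))\rfloor$ of them to $\mathcal M^\circ$, which is possible because $a(k)\le a(k-1)$. Call the resulting family $\mathcal M$.

For large $b$, we have $\psi_i/(2K)\le\psi_j\le\psi_i/K$ on $\mathcal M$. No explanation of size $k$ contains $j$, so $\beta_j=\psi_j$. By Locality and (8), $0<\beta_i\le\kappa\psi_i$. Once $\kappa\le1/(2K^2)$, we obtain $\beta_j\ge K\beta_i$. $\square$

### A.6 Proof of Proposition 3.6

Null features have score $0$ under both aggregators. Otherwise, let $T$ be a smallest explanation containing $i$. Minimum Size Monotonicity gives $\beta_i(\mathcal M)=\beta_i(\{T\})$. Merging $T$ in the family $\{T\}$ produces a feature with score $1$, by Unit Efficiency. Symmetry and the weakened equality then give $\big|\,|T|\,\beta_i(\{T\})-1\big|\le\varepsilon$. Dividing by $|T|$ proves the claim. $\square$
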